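# A short proof of the existence of "right" parameters for one class of NLP problems arising in parametric Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova, Tchemisova and Kurdina introduced a Nonlinear Programming (NLP) problem that depends on several integer parameters. They proved that, for suitable values of these parameters, it has an optimal solution with three properties needed in parametric Semi-infinite Programming (SIP). Their theorem assumes that the problem with all parameters equal to $n+2$ has an optimal solution, and that the multiplier of its $n$ coupling equations is unique. We give a short proof under the same standing assumptions on the data, using only the first of these two hypotheses. We also give a short proof of their solvability theorem for feasible problems with strictly copositive quadratic terms. An example shows that the uniqueness hypothesis can fail.

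**Keywords:** Nonlinear Programming; Semi-infinite Programming; Quadratic Programming; copositivity; optimality conditions

**AMS Subject Classification:** 90C25, 90C30, 90C34

## 1. Introduction

A parametric SIP problem has the form

$$\min_{\varkappa\in\mathbb R^n} c(\varkappa,\varepsilon)\quad\text{s.t.}\quad f(\varkappa,\tau,\varepsilon)\le 0\ \ \forall\,\tau\in T,$$

with an infinite set $T\subset\mathbb R^p$. When $\varepsilon$ is perturbed, an active index $\tau_j$ may split into several active indices, whose number $p_j$ is not known beforehand. To find these numbers, Kostyukova, Tchemisova and Kurdina [4] use an auxiliary nonconvex problem $P(p_j,j\in J)$. The values $p_j$ are "right" if this problem has an optimal solution with Properties 1)–3), recalled in section 2.

The main theorem of [4], Theorem 4.7, states that right values exist if the problem with $p_j=n+2$, $j\in J$, has an optimal solution at which the multiplier of the coupling equations is unique. This uniqueness is Assumption 1 of [4]. The proof verifies the relaxed constant rank constraint qualification, derives a Karush–Kuhn–Tucker system, and uses uniqueness to pass from local to global conditions. It then applies two elimination procedures, the second of them iteratively. The same authors obtained conditions for the existence of right values from a related linear-quadratic SIP problem in [5], and studied convex SIP problems of the same origin in [6]. Only the abstracts of [5, 6] were available to us, so our comparisons refer to [4].

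The proof below treats all values of the parameters together, which makes the optimal value a convex function of the right-hand side. A subgradient of this function, corrected by one convexity inequality, gives Property 3). A vertex of one linear program gives Properties 1) and 2). Neither a constraint qualification nor a Karush–Kuhn–Tucker system is needed, and Assumption 1 of [4] is not used.

The ingredients have known antecedents. The vertex argument is the usual one behind the Carathéodory and Shapley–Folkman theorems (see [1, 10] for separable optimization), and Lemmas 4.5 and 4.6 of [4] perform the corresponding pivots. Restricting a convex problem to a face is the facial reduction idea of Borwein and Wolkowicz [2]. Our Lemma 3.1 can be deduced from the copositive completion theorem of Hogben, Johnson and Reams [3]; the direct proof given here adapts the mass-shifting argument of Motzkin and Straus [7]. For the link between exact penalties and dual attainment in quadratic optimization, see [9].

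Section 2 fixes the notation. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 treats solvability, section 6 gives an example, and section 7 concludes.

## 2. Problem statement

The data are finite sets $J$ and $I=I_1\cup I_2$, with $I_1\cap I_2=\emptyset$, together with

$$D\in\mathbb R^{n\times n},\ c\in\mathbb R^n;\qquad q_i\in\mathbb R^n,\ \omega_i\in\mathbb R,\quad i\in I;$$
$$D_j\in\mathbb R^{p\times p},\ A_j\in\mathbb R^{n\times p},\ B_j\in\mathbb R^{s_j\times p},\ c_j\in\mathbb R^p,\ m_j>0,\quad j\in J.$$

The matrices $D$ and $D_j$ are symmetric. Put $K(j):=\{t\in\mathbb R^p:B_jt\le0\}$. Throughout, we keep the standing assumptions of [4, section 2]:

$$x^TDx\ge0\ \ \forall x\in\mathbb R^n,\qquad t^TD_jt\le0\ \ \forall t\in K(j),\ j\in J;\tag{1}$$

$$\sum_{i\in I}q_i\Delta y_i=0,\ \ \Delta y_i\ge0,\ i\in I_2\quad\Longrightarrow\quad-\sum_{i\in I}\omega_i\Delta y_i\ge0;\tag{2}$$

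$$\text{the vectors } q_i,\ i\in I_1,\ \text{are linearly independent.}\tag{3}$$

As in [4], condition (3) is a normalization. By (2), every linear relation among the $q_i$, $i\in I_1$, also holds among the $\omega_i$, so redundant indices can be deleted.

Given integers $p_j\ge1$, the problem $P(p_j,j\in J)$ has the variable $\xi=(x;\ t_{kj},y_{kj},\ k=1,\dots,p_j,\ j\in J;\ y_i,\ i\in I)$ and reads

$$\min\ F(\xi):=\frac12x^TDx-\sum_{j\in J}\sum_{k=1}^{p_j}y_{kj}\Big(\frac12t_{kj}^TD_jt_{kj}+c_j^Tt_{kj}\Big)-\sum_{i\in I}\omega_iy_i$$

subject to

$$\mathcal F(\xi):=Dx+\sum_{j\in J}A_j\sum_{k=1}^{p_j}y_{kj}t_{kj}+\sum_{i\in I}q_iy_i+c=0,\tag{4}$$

$$y_i\ge0,\ i\in I_2;\qquad\sum_{k=1}^{p_j}y_{kj}=m_j,\quad y_{kj}\ge0,\quad t_{kj}\in K(j),\quad k=1,\dots,p_j,\ j\in J.\tag{5}$$

We call the numbers $y_{kj}$ *weights*. Set $\gamma_*:=|I_1|-|J|$ and

$$\Psi_j(t,w):=-\frac12t^TD_jt-(c_j+A_j^Tw)^Tt .$$

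The properties required of $\xi$ are the following.

**Property 1.** All the weights are positive.

**Property 2.** With $I_2^a:=\{i\in I_2:y_i>0\}$, the vectors

$$A_j(t_{kj}-t_{1j}),\ k=2,\dots,p_j,\ j\in J;\qquad q_i,\ i\in I_1\cup I_2^a,$$

are linearly independent. Equivalently, their rank is $|I_2^a|+\sum_{j\in J}p_j+\gamma_*$.

**Property 3.** Every $t_{kj}$ with $y_{kj}>0$ is a global minimizer of $\Psi_j(\cdot,x)$ on $K(j)$.

The vectors in Property 2) lie in $\mathbb R^n$, so this property implies

$$\sum_{j\in J}p_j\le n-\gamma_*,\qquad p_j\le n+1-|I_1|,\ \ j\in J.\tag{6}$$

A vector $\xi$, with any values of the parameters, is called *admissible* if it satisfies (5), and *feasible* if it also satisfies (4). A feasible vector is *minimal* if it minimizes $F$ over all feasible vectors with all values of the parameters. Adding or deleting pairs $(t_{kj},y_{kj})$ of zero weight changes neither $F$ nor $\mathcal F$.

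We use three textbook facts.

- **(F1)** A cone is polyhedral if and only if it is finitely generated. Sums and linear images of polyhedra are polyhedra [8, §19].
- **(F2)** Let a nonempty polyhedron contain no line. An affine function that decreases along none of its recession directions attains its minimum over it at a vertex [8, §§18–19].
- **(F3)** Let $C\subset\mathbb R^n$ be convex, with $0$ in its relative interior. If $v:C\to[-\infty,\infty)$ is convex and $v(0)$ is finite, then there is $w\in\mathbb R^n$ with $v(u)\ge v(0)+w^Tu$ on $C$ [8, Theorems 7.2 and 23.4].

## 3. Optimality conditions for minimal vectors

We first show how to extend a quadratic inequality from a face of a cone to the whole cone.

**Lemma 3.1.** *Let $K$ be a polyhedral cone and $h$ a linear function with $h\ge0$ on $K$. Let $\varphi$ be a polynomial of degree at most two whose Hessian $Q$ satisfies $s^TQs\ge0$ for all $s\in K$. If $\varphi\ge0$ on $K^0:=\{s\in K:h(s)=0\}$, then $\varphi+Mh\ge0$ on $K$ for some $M\in\mathbb R$.*

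*Proof.* We may assume that $K^0\ne K$. Scale a finite set of generators of $K$ so that $h$ equals $0$ or $1$ on each. Let $G$ be the convex hull of those with $h=1$, and put $M:=\max_{g\in G}\varphi(-g)$.

Every $s\in K$ has the form $s=s^0+\alpha g$ with $s^0\in K^0$, $g\in G$ and $\alpha=h(s)\ge0$. The segment from $-g$ to $s$ has direction $s+g\in K$, so $\varphi$ is convex on it. Hence

$$\frac{\varphi(s)+Mh(s)}{1+\alpha}\ \ge\ \frac{\varphi(s)+\alpha\varphi(-g)}{1+\alpha}\ \ge\ \varphi\Big(\frac{s-\alpha g}{1+\alpha}\Big)=\varphi\Big(\frac{s^0}{1+\alpha}\Big)\ \ge\ 0.\qquad\blacksquare$$

The Lagrange function $L(\xi,w):=F(\xi)-w^T\mathcal F(\xi)$ equals

$$L(\xi,w)=\Big(\frac12x^TDx-w^TDx\Big)+\sum_{j\in J}\sum_{k=1}^{p_j}y_{kj}\Psi_j(t_{kj},w)-\sum_{i\in I}(q_i^Tw+\omega_i)y_i-c^Tw.\tag{7}$$

**Proposition 3.2.** *Let $\bar\xi=(\bar x;\bar t_{kj},\bar y_{kj};\bar y_i)$ be minimal. Then there is $x^0$ with $Dx^0=D\bar x$ such that every $\bar t_{kj}$ with $\bar y_{kj}>0$ minimizes $\Psi_j(\cdot,x^0)$ on $K(j)$, and*

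$$q_i^Tx^0+\omega_i=0,\ i\in I_1;\qquad q_i^Tx^0+\omega_i\le0,\ \ \bar y_i(q_i^Tx^0+\omega_i)=0,\ i\in I_2.\tag{8}$$

*Proof.* *Step 1: a face.* The values of $\mathcal F$ on admissible vectors form the set

$$U=c+D\mathbb R^n+\sum_{j\in J}A_jK(j)+\sum_{i\in I_1}\mathbb R\,q_i+\sum_{i\in I_2}\mathbb R_+q_i .$$

It is a polyhedron by (F1), and it contains $0$. Describe it by finitely many inequalities $a_r^Tu\ge b_r$; then all $b_r\le0$. Let $d$ be the sum of those $a_r$ for which $b_r=0$, with $d=0$ if there are none. We have $d^Tu\ge0$ on $U$. The set $U^0:=\{u\in U:d^Tu=0\}$ is a neighborhood of $0$ in the subspace $\{u:a_r^Tu=0\text{ whenever }b_r=0\}$, so $0$ lies in its relative interior.

*Step 2: a subgradient.* For $u\in U^0$ put

$$v(u):=\inf\{F(\xi):\ \xi\text{ admissible},\ \mathcal F(\xi)=u\}.$$

Given admissible $\xi',\xi''$ and $\theta\in(0,1)$, average their components $x$ and $y_i$ with coefficients $\theta$ and $1-\theta$. For each $j$, join their lists of pairs $(t_{kj},y_{kj})$, multiplying the weights by $\theta$ and $1-\theta$ respectively. The resulting vector $\xi$ is admissible. Since $D$ is positive semidefinite,

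$$\mathcal F(\xi)=\theta\mathcal F(\xi')+(1-\theta)\mathcal F(\xi''),\qquad F(\xi)\le\theta F(\xi')+(1-\theta)F(\xi'').$$

Thus $v$ is convex, and $v(0)=F(\bar\xi)$ by minimality. By (F3) there is $w$ such that

$$L(\xi,w)\ge F(\bar\xi)\quad\text{for all admissible }\xi\text{ with }d^T\mathcal F(\xi)=0.\tag{9}$$

*Step 3: extension from the face.* Fix the parameters and the weights at their values in $\bar\xi$. The remaining variables $s=(x,t_{kj},y_i)$ of an admissible $\xi$ range over a polyhedral cone $K$. Let $\bar s\in K$ correspond to $\bar\xi$, and put

$$\varphi(s):=L(\xi,w)-F(\bar\xi),\qquad h(s):=d^T\mathcal F(\xi).$$

The Hessian form of $\varphi$ is $x^TDx-\sum_{j,k}\bar y_{kj}t_{kj}^TD_jt_{kj}$, which is nonnegative on $K$ by (1). The function $h$ is affine and nonnegative on $K$. It is linear, because $h(0)+h(2\bar s)=2h(\bar s)=0$ forces $h(0)=0$.

By (9) and Lemma 3.1, $\varphi+Mh\ge0$ on $K$ for some $M$. With $x^0:=w-Md$, this reads

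$$L(\xi,x^0)\ge F(\bar\xi)=L(\bar\xi,x^0)\qquad\text{for all }s\in K.$$

The variables $x$, $t_{kj}$, $y_i$ vary independently and occur in separate terms of (7). Hence each component of $\bar s$ minimizes its own term. For $\bar x$ this gives $D\bar x=Dx^0$, for $\bar t_{kj}$ it gives the stated minimality, and for $\bar y_i$ it gives (8). ∎

## 4. Properties of the problem $P(p_j,j\in J)$

Properties 1) and 2) can be obtained from any feasible vector by solving one linear program.

**Lemma 4.1.** *For every feasible $\xi$ there is a feasible $\xi'$, possibly with smaller parameters, that has Properties 1) and 2) and satisfies $F(\xi')\le F(\xi)$.*

*Proof.* Fix $x$ and all $t_{kj}$. The feasible values of $(y_{kj},y_i)$ form a nonempty polyhedron $Y$, on which $F$ is affine. It is defined by the sign conditions in (5) and the system

$$\sum_{j,k}y_{kj}\begin{pmatrix}A_jt_{kj}\\ e_j\end{pmatrix}+\sum_{i\in I}y_i\begin{pmatrix}q_i\\0\end{pmatrix}=\begin{pmatrix}-c-Dx\\ \sum_jm_je_j\end{pmatrix},\tag{10}$$

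where $e_j$ are the unit vectors of $\mathbb R^{|J|}$. The weights are bounded, so a recession direction of $Y$ changes only the $y_i$ and satisfies the premise of (2). Hence $F$ does not decrease along it. By (3), $Y$ contains no line. By (F2), $F$ attains its minimum over $Y$ at a vertex.

At this vertex, the columns of (10) with $y_{kj}>0$ or $i\in I_1\cup I_2^a$ are linearly independent: otherwise one could move from it in two opposite directions within $Y$. Delete the pairs of zero weight, renumber the others, and call the result $\xi'$. Since $m_j>0$, at least one pair remains for each $j$, and Property 1) holds. For each $j$, subtract the column with $k=1$ from those with $k\ge2$. This preserves independence and makes their lower blocks zero, which gives Property 2). ∎

We can now prove the main theorem. The case $p_j^*=n+2$ contains Theorem 4.7 of [4].

**Theorem 4.2.** *Let (1)–(3) hold. Suppose that $P(p_j^*,j\in J)$ has an optimal solution for some integers $p_j^*\ge n+1-|I_1|$, $j\in J$. Then there are integers $p_j\ge1$ with $\sum_{j\in J}p_j\le n-\gamma_*$ for which $P(p_j,j\in J)$ has an optimal solution with Properties 1)–3). This solution can be chosen to be minimal and to satisfy (8).*

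*Proof.* Let $\xi^*$ be the given optimal solution. Take any feasible $\xi$, and let $\xi'$ be as in Lemma 4.1. By (6), the parameters of $\xi'$ do not exceed the $p_j^*$, so adding pairs of zero weight makes it feasible in $P(p_j^*,j\in J)$. Hence $F(\xi^*)\le F(\xi')\le F(\xi)$, and $\xi^*$ is minimal.

Lemma 4.1 applied to $\xi^*$ now gives a minimal vector $\bar\xi$ with Properties 1) and 2). Its parameters $p_j$ satisfy (6). Replace its component $\bar x$ by the vector $x^0$ of Proposition 3.2. Since $D$ is symmetric and $Dx^0=D\bar x$, neither $\mathcal F$ nor $F$ changes. The new vector is therefore minimal, and in particular optimal in $P(p_j,j\in J)$. It keeps Properties 1) and 2), which do not involve $x$. By Proposition 3.2, it has Property 3) and satisfies (8). ∎

**Remark 1.** The converse also holds. Let a feasible $\xi^0$ with first component $x^0$ have Property 3) and satisfy (8). By (7) and the equalities $\sum_ky_{kj}=m_j$, it minimizes $L(\cdot,x^0)$ over all admissible vectors. Since $L=F$ on feasible vectors, $\xi^0$ is minimal. By Lemma 4.1 and (6), every problem with $p_j^*\ge n+1-|I_1|$, $j\in J$, then has an optimal solution.

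## 5. On solvability of the problem $P(p_j,j\in J)$

Theorem 5.4 of [4] gives conditions under which the hypothesis of Theorem 4.2 holds. It is not needed above, but formula (7) gives it a short proof as well.

**Theorem 5.1.** *Let (1) and (2) hold. Suppose that $t^TD_jt<0$ for all $t\in K(j)\setminus\{0\}$, $j\in J$, and that $P(p_j=1,j\in J)$ is feasible. Then $P(p_j,j\in J)$ has an optimal solution for all integers $p_j\ge1$.*

*Proof.* Adding pairs of zero weight shows that the problem is feasible. By (2) and the Farkas lemma, there is $w$ with $q_i^Tw+\omega_i=0$ for $i\in I_1$ and $q_i^Tw+\omega_i\le0$ for $i\in I_2$. There are also constants $\beta>0$ and $C$ such that

$$\Psi_j(t,w)\ge\beta\|t\|^2-C\ \text{ on }K(j),\qquad\frac12x^TDx-w^TDx\ge\beta\|x\|^2-C\ \text{ on }D\mathbb R^n.$$

Take a minimizing sequence. After orthogonal projection, we may assume that its components $x$ lie in $D\mathbb R^n$. Put $r_{kj}:=\sqrt{y_{kj}}$ and $\sigma_{kj}:=r_{kj}t_{kj}\in K(j)$. Along the sequence $F=L(\cdot,w)$, so (7) gives

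$$F\ge\beta\Big(\|x\|^2+\sum_{j,k}\|\sigma_{kj}\|^2\Big)-\mathrm{const}.$$

Hence the infimum is finite, and we may assume that $x$, $r_{kj}$ and $\sigma_{kj}$ converge. In these variables,

$$F=\frac12x^TDx-\sum_{j,k}\Big(\frac12\sigma_{kj}^TD_j\sigma_{kj}+r_{kj}c_j^T\sigma_{kj}\Big)-\sum_i\omega_iy_i,\qquad\mathcal F=Dx+\sum_{j,k}r_{kj}A_j\sigma_{kj}+\sum_iq_iy_i+c.$$

Since $F$ converges and $\mathcal F=0$, the vectors $\sum_iy_i(q_i,\omega_i)$ converge too. Finitely generated cones are closed by (F1), so the limit has the same form, with coefficients $y_i\ge0$ for $i\in I_2$. For these coefficients and the limits of $x$, $r_{kj}$, $\sigma_{kj}$, the two expressions above equal the infimum and $0$ respectively.

Wherever $r_{kj}=0$, replace $\sigma_{kj}$ by $0$. This preserves $\mathcal F$ and does not increase $F$. Finally, put $y_{kj}=r_{kj}^2$ and $t_{kj}=\sigma_{kj}/r_{kj}$, with $t_{kj}=0$ if $r_{kj}=0$. The result is an optimal solution. ∎

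**Corollary 5.2.** *Under (3) and the hypotheses of Theorem 5.1, the conclusion of Theorem 4.2 holds.*

## 6. Example

Let $n=p=3$, $J=\{1\}$, $I=\emptyset$, $m_1=1$, $D=0$ and $K(1)=\mathbb R^3_+$. Let $A_1$ be the identity matrix, and

$$D_1=-\begin{pmatrix}2&4&0\\4&2&0\\0&0&2\end{pmatrix},\qquad c_1=(0,0,1)^T,\qquad c=(-1,-1,0)^T.$$

Here $U=c+\mathbb R^3_+$ and $d=(0,0,1)^T$. Put $w=(4,4,0)^T$. For $t=(\tau_1,\tau_2,\tau_3)^T$ we have

$$\Psi_1(t,w-Md)=(\tau_1+\tau_2-2)^2+2\tau_1\tau_2+\tau_3^2+(M-1)\tau_3-4 .$$

The vector with $p_1=2$ and

$$x=w-Md,\qquad t_{11}=(2,0,0)^T,\qquad t_{21}=(0,2,0)^T,\qquad y_{11}=y_{21}=\tfrac12$$

is feasible, has $F=4$, and has Properties 1) and 2). It has Property 3) exactly when $M\ge1$, and it is minimal by Remark 1. The vector $w$ satisfies (9) but does not give Property 3), so the correction in Step 3 is needed.

Every optimal solution for $p_1=n+2=5$ also has $F=4$. It therefore minimizes $L(\cdot,w-Md)$ subject to the linear constraints (5), for each $M\ge1$. In the sign convention of [4], all the vectors $z=Md-w$, $M\ge1$, are thus multipliers of (4). Assumption 1 of [4] fails at every optimal solution, while Theorem 4.2 applies.

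## 7. Conclusions

Under the standing assumptions (1)–(3), we have shown the following.

- Right values of the parameters exist whenever one problem with all $p_j^*\ge n+1-|I_1|$ has an optimal solution. Uniqueness of the multiplier is not required.
- Given such a solution, right values can be read off from an optimal vertex of one linear program. Property 3) then requires only a change of $x$ by an element of $\ker D$.
- Such a solution exists if the problem with all $p_j=1$ is feasible and each $-D_j$ is strictly copositive on $K(j)$.
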